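\documentclass[onecolumn,12pt,draftcls]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\eps}{\epsilon}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\WADD}{\mathrm{WADD}}
\newcommand{\LMD}{\mathrm{LMD}}
\newcommand{\Ball}{\mathsf{B}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\title{Quickest Change Detection for Every Post-Change Distribution with Spanning-Forest Likelihoods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study quickest change detection for independent observations in $\R^d$, with a known light-tailed pre-change density and a post-change distribution that may be any probability measure. The classical optimality theory needs a finite Kullback--Leibler divergence, which excludes collapse onto a curve, a surface or a fractal. Deleting the cyclic terms from the leave-one-out kernel likelihood leaves a determinant that integrates to at most one. We show that the resulting CuSum test is first-order locally minimax at \emph{every} post-change distribution: it matches the best test that is told the distribution up to an arbitrarily small $C^1$ deformation. When the divergence is infinite, the optimal delay is a mean passage time of the minimum spanning tree of the data. Under mild conditions it equals $(1+o(1))|\log\alpha|/(J\log|\log\alpha|)$ at false alarm rate $\alpha$, where $J$ is the mean of $d/k(x)-1$ and $k(x)$ is the local dimension. No test can meet the corresponding benchmark for $C^\beta$ deformations with $\beta>1$.
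\end{abstract}

\section{Introduction}

In quickest change detection (QCD), a stream of observations switches from a distribution $P_0$ to a distribution $P$ at an unknown time, and an alarm must follow soon afterwards (see \cite{survey} for a survey). If both distributions are known and the false alarm rate is $\alpha$, the least possible delay is asymptotic to $|\log\alpha|/D(P\|P_0)$, where $D$ is the Kullback--Leibler (KL) divergence \cite{lorden}. In applications $P$ is seldom known, and much of the later theory asks what this ignorance costs.

To first order, it often costs nothing. This was shown for parametric families in \cite{lorden,lai}. Liang and Veeravalli \cite{lv23} set the goal of handling a completely unknown $P$, and proposed a CuSum test built from leave-one-out (LOO) density estimates. Their journal paper \cite{lv24} adds a test that estimates the density from a window of past samples. Halme, Poor and Koivunen \cite{halme} recently improved its remainder term by mixing several windows. All of these optimality results assume that $P$ has a density and a finite divergence.

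A completely unknown distribution need not have either. A fault may tie several sensor readings together, so that the observations fall on an unknown curve or surface. Gaussian noise may turn into Cauchy noise. The divergence is then infinite, and the classical formula gives no information. A singular $P$ that is known can be detected in one step, so the whole delay is the cost of ignorance. General results on detectability give upper bounds of order $|\log\alpha|$ \cite{ramdas}. Graph-based and manifold-tracking detectors \cite{chenzhang,chen,xhw} can be run on such data, and the fixed-sample detection of smooth curves is studied in \cite{acdh}. To our knowledge, however, \emph{not even the order of the optimal delay was known for an unknown singular change.}

The closest work is \cite{lv23}, whose statistic is our starting point. Each LOO likelihood ratio has mean one before the change, but their product does not. The false alarm proof in \cite{lv23} passes over this, and \cite{lv24} instead assumes a bound on the mean of the product. For a symmetric kernel $K$ and a positive pre-change density, that mean is $\iint K(x-y)^2\,dx\,dy=\infty$ already for two observations. The cause is a cycle: each point is used to explain the other. Removing the cycles repairs the test. We show that what remains also captures, to first order, all the evidence that is stable under small deformations.

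The contributions of this paper are the following.
\begin{enumerate}
\item We introduce the spanning-forest (SF) CuSum test, with an explicit threshold that meets the false alarm constraint for every $\alpha$.
\item We prove that this one test is first-order locally minimax at every probability measure $P\neq P_0$ on $\R^d$. For infinite divergence, we identify the optimal delay in terms of the minimum spanning tree of the sample (Theorem~\ref{thm:main}). No condition is placed on $P$.
\item We evaluate this delay. Collapse onto an unknown $k$-dimensional surface, for example, is detected after
\[
(1+o(1))\,\frac{k}{d-k}\,\frac{|\log\alpha|}{\log|\log\alpha|}
\]
observations, and the constant is optimal. We also find how much noise around the surface is needed to restore the classical formula.
\item We show that the benchmark is critical. If $C^1$ deformations are replaced by $C^\beta$ deformations with $\beta>1$, no test is locally minimax everywhere (Theorem~\ref{thm:sharp}).
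\end{enumerate}

Several ingredients are borrowed. Likelihoods that sum over spanning trees of a sample appear in Bayesian modeling \cite{jebara,duan}. Spanning trees and nearest neighbors are established tools for estimating entropy and dimension \cite{cutler,costa}. Universal attainment of a finite KL rate is familiar from coding \cite{ryabko}, and that case is included for completeness. Our converse combines the local minimax viewpoint \cite{hajek}, the change of measure in \cite{lai}, and the idea of local nondeterminism \cite{pitt}. Its main new step is Lemma~\ref{lem:density}, a bound on the density of a randomly deformed sample that is uniform over all $P$.

Section~\ref{sec:sf} defines the SF likelihood and compares it with the minimum spanning tree. Section~\ref{sec:qcd} presents the test and proves its optimality. Section~\ref{sec:explicit} computes delays and proves that the benchmark is critical. Section~\ref{sec:concl} concludes.

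\section{Spanning-Forest (SF) Likelihood}
\label{sec:sf}

Let $P_0$ have a bounded, continuous and positive density $p_0$ on $\R^d$, and put
\[
U(x):=\log\frac{\|p_0\|_\infty}{p_0(x)}\ge0 .
\]
We assume throughout that, as $|x|\to\infty$,
\begin{equation}\label{eq:ass}
\frac{U(x)}{\log|x|}\to\infty,\qquad \sup_{|u|\le1}\frac{|U(x+u)-U(x)|}{U(x)}\to0 .
\end{equation}
This holds for nondegenerate Gaussians, their finite mixtures, and Laplace densities. It implies that, for every $a>0$,
\begin{equation}\label{eq:U}
\int e^{-aU}<\infty,\qquad |U(x+u)-U(x)|\le aU(x)+C\quad\text{for }|u|\le1 .
\end{equation}
Here and below, $C$ is a constant that may change from line to line. It may depend on $d$, $p_0$ and the parameters $a$ and $\eps$. Unless stated otherwise, it does not depend on $P$, on the sample size $n$, or on the parameter $N$ below. We write $\log^+=\max\{\log,0\}$ and $X^n=(X_1,\dots,X_n)$. The closed ball of radius $r$ about $x$ is $\Ball(x,r)$, and $\omega_d$ is the volume of the unit ball.

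\subsection{Removing the Cycles from the LOO Likelihood}

For $a\in(0,1/2]$ and $N\ge1$, define the probability densities
\[
g_a(x):=\frac{e^{-aU(x)}}{\int e^{-aU}},\qquad
K_{N,a}(u):=\frac{aN}{\omega_d}\,(N|u|^d)^{a-1}\,\mathbf 1\{N|u|^d\le1\}.
\]
The kernel has bandwidth $N^{-1/d}$, and its pole lets it respond to all smaller scales. Given distinct points $x=(x_1,\dots,x_n)$, set
\[
w_{i0}:=a\,g_a(x_i),\qquad w_{ij}:=\frac{1-a}{n-1}K_{N,a}(x_i-x_j)\quad(1\le j\le n,\ j\ne i).
\]
Then $\widehat p_{-i}(x_i):=w_{i0}+\sum_{j\ge1,\,j\ne i}w_{ij}$ is an LOO kernel estimate, mixed with $g_a$. Expanding the product gives
\[
\prod_{i=1}^n\widehat p_{-i}(x_i)=\sum_f\prod_{i=1}^n w_{i,f(i)},
\]
where $f$ runs over the maps $\{1,\dots,n\}\to\{0,\dots,n\}$ with $f(i)\ne i$. Call $f$ \emph{acyclic} if iterating it takes every $i$ to $0$. Such a map is a rooted spanning forest with roots $f^{-1}(0)$. The SF likelihood and its log-likelihood ratio are
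\[
F_{N,a}(x):=\sum_{f\text{ acyclic}}\ \prod_{i=1}^n w_{i,f(i)},\qquad
\Lambda_{N,a}(x):=\log\frac{F_{N,a}(x)}{\prod_i p_0(x_i)} .
\]
Both are set to $+\infty$ if two points coincide. By the matrix-tree theorem \cite{chaiken}, $F_{N,a}(x)$ is the determinant of the $n\times n$ matrix with diagonal entries $\widehat p_{-i}(x_i)$ and off-diagonal entries $-w_{ij}$. The LOO likelihood is the product of the diagonal entries of the same matrix.

\begin{lemma}\label{lem:int}
For all $n$, $N$ and $a$, $\int F_{N,a}(x)\,dx\le1$.
\end{lemma}

\begin{proof}
For $n=1$ the integral is $a$. Let $n\ge2$ and $c=(1-a)/(n-1)$. In a fixed forest, integrate out one leaf at a time. Each root contributes $a$ and each other vertex contributes $c$. By the matrix-tree theorem for these constant weights, the total is
\[
\det\big((a+nc)\,\mathrm{Id}-c\mathbf 1\mathbf 1^{\top}\big)=a\Big(1+\frac{1-a}{n-1}\Big)^{n-1}\le ae^{1-a}\le1 .\qedhere
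\]
\end{proof}

Define the \emph{tree statistic} $S_N$ by
\begin{equation}\label{eq:S}
H_N(x):=\max_{\mathcal T}\sum_{\{i,j\}\in\mathcal T}\log^+\frac1{N|x_i-x_j|^d},\qquad
S_N(x):=\sum_{i=1}^nU(x_i)+H_N(x),
\end{equation}
where $\mathcal T$ runs over forests on $\{1,\dots,n\}$. A Euclidean minimum spanning tree attains the maximum. The value is infinite exactly when two points coincide. Adding points never decreases $S_N$, and
\begin{equation}\label{eq:scale}
S_{N'}(x)\le S_N(x)\le S_{N'}(x)+n\log(N'/N)\qquad\text{for }N\le N'.
\end{equation}

For $\eps\in(0,1/2]$, let $\cD_\eps$ be the set of $C^1$ maps $\Phi:\R^d\to\R^d$ such that
\[
|\Phi(x)-x|\le\eps\quad\text{and}\quad\|\nabla\Phi(x)-\mathrm{Id}\|\le\eps\qquad\text{for all }x .
\]
We call them \emph{deformations}. We write $\Phi x$ for the image of a tuple and $\Phi P$ for the image of a measure. A deformation changes distances by a factor of at most two. Together with \eqref{eq:U}, this gives
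\begin{equation}\label{eq:def}
(1-a)S_N(x)-Cn\le S_N(\Phi x)\le(1+a)S_N(x)+Cn .
\end{equation}

The next two lemmas bound $\Lambda_{N,a}$ from below. The first serves for infinite divergence and the second for finite divergence.

\begin{lemma}\label{lem:tree}
If $n\le N$, then $\Lambda_{N,a}(x)\ge(1-a)S_N(x)-Cn$ for every $x$.
\end{lemma}

\begin{proof}
We may assume that the points are distinct. Take a maximizing forest in \eqref{eq:S}, delete the edges with $N|x_i-x_j|^d>1$, and root each component. Keep only this term of $F_{N,a}$. A root has $\log(w_{i0}/p_0(x_i))\ge(1-a)U(x_i)-C$. Since $n\le N$, a vertex $i$ with parent $j$ has
\[
\log\frac{w_{ij}}{p_0(x_i)}\ge U(x_i)+(1-a)\log\frac1{N|x_i-x_j|^d}-C .
\]
Summing over $i$ proves the claim.
\end{proof}

\begin{lemma}\label{lem:finite}
Let $X_1,X_2,\dots$ be i.i.d.\ with law $P$, let $I=D(P\|P_0)<\infty$, and let $\delta>0$. There are $N,1/a\in\{2,4,8,\dots\}$ and $\eps>0$ such that
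\[
\inf_{\Phi\in\cD_\eps}\PP\{\Lambda_{N,a}(\Phi X^n)\ge n(I-\delta)\}\to1\qquad\text{as }n\to\infty .
\]
\end{lemma}

\begin{proof}
Let $p$ be the density of $P$, and choose $a$ with $\log(1-a)>-\delta$. The ratio $g_a/p_0$ is bounded away from zero and tends to infinity as $|x|\to\infty$. Also, $K_{N,a}*p\to p$ in $L^1$ as $N\to\infty$. By Fatou's lemma we can fix $N$ such that
\[
\int\log\frac{ag_a+(1-a)K_{N,a}*p}{p_0}\,dP>I-\delta .
\]
By monotone convergence, there are $R<\infty$ and a symmetric, continuous, compactly supported function $0\le\widetilde K(x,y)\le(1-a)K_{N,a}(x-y)$ with the following property. If
\[
\gamma(x,s):=\min\Big\{R,\ \log\frac{ag_a(x)+s}{p_0(x)}\Big\},\qquad s(x):=\int\widetilde K(x,y)P(dy),
\]
then $I':=\E\gamma(X_1,s(X_1))>I-\delta$.

Let $M=\|\widetilde K\|_\infty$. Choose a compact set $E$ such that $\widetilde K$ vanishes outside $E\times E$, and let $c=\min_E ag_a>0$. For a tuple $y$ with $n\ge2$, put
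\[
\widetilde w_{ij}=\frac{\widetilde K(y_i,y_j)}{n-1}\mathbf 1\{i\ne j\},\quad s_i=\sum_j\widetilde w_{ij},\quad v_i=ag_a(y_i)+s_i,\quad W_{ij}=\frac{\widetilde w_{ij}}{\sqrt{v_iv_j}} .
\]
Lowering the weights lowers the sum over forests, so $F_{N,a}(y)\ge\det(\mathrm{Id}-W)\prod_iv_i$. The symmetric matrix $W$ has trace zero and $\sum W_{ij}^2\le2M^2/c^2$. It is similar to a nonnegative matrix with row sums at most $\rho=M/(M+c)<1$, so its eigenvalues lie in $[-\rho,\rho]$. On that interval $\log(1-u)\ge-u-u^2/(1-\rho)$. Hence
\[
\Lambda_{N,a}(y)\ge\sum_{i=1}^n\gamma(y_i,s_i)-\frac{2M^2}{c^2(1-\rho)} .
\]

On $\R^d\times[0,M]$, the function $\gamma$ is continuous and equals $R$ outside a compact set. It is therefore bounded and uniformly continuous. For $y=X^n$ we have $\E(s_i-s(X_i))^2\le M^2/(n-1)$, so $n^{-1}\sum_i\gamma(y_i,s_i)\to I'$ in probability. If $\eps$ is small, moving every point by at most $\eps$ changes this average by less than $(I'-I+\delta)/2$, uniformly in $n$ and in the tuple.
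\end{proof}

\subsection{The Likelihood of a Randomly Deformed Sample}

We now prove a converse to Lemma~\ref{lem:tree}. It rests on the fact that a finite set in $\R^d$ has few approximate symmetries. For two $n$-tuples of distinct points, write $x\approx y$ if
\[
\tfrac12|y_i-y_j|\le|x_i-x_j|\le2|y_i-y_j|\qquad\text{for all }i,j .
\]

\begin{lemma}\label{lem:count}
For any two such tuples, at most $C^n$ permutations $\sigma$ satisfy $(x_{\sigma(1)},\dots,x_{\sigma(n)})\approx y$, where $C$ depends only on $d$.
\end{lemma}

\begin{proof}
Cluster the indices according to $y$. Start from singletons, and repeatedly merge two clusters whose distance (between nearest points) is smallest. The merge distances are nondecreasing. At a merge, call the larger cluster $G$ and the smaller one $B$, breaking ties arbitrarily, and let $r$ be their distance. Each cluster has a leader. A singleton leads itself, and $G\cup B$ inherits the leader of $G$.

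Consider one merge. Let $v$ be the leader of $B$, and let $u\in G$ be an index at distance $r$ from $B$. The cluster $B$ is connected by steps of length at most $r$, so $|y_v-y_u|\le r|B|$. Moreover, $|y_v-y_j|\ge r$ for all $j\notin B$. Thus every admissible $\sigma$ has two properties:
\begin{enumerate}
\item $x_{\sigma(v)}\in\Ball(x_{\sigma(u)},2r|B|)$;
\item at most $|B|$ points of $x$ are at distance less than $r/2$ from $x_{\sigma(v)}$.
\end{enumerate}
Cover the ball in the first property by $C|B|^d$ sets of diameter less than $r/2$. A set that contains a point with the second property contains at most $|B|$ points of $x$. So, given $\sigma(u)$, there are at most $C|B|^{d+1}$ possible values of $\sigma(v)$.

To specify $\sigma$ on $G\cup B$ given its value at the leader, first specify it on $G$, then at $v$, and then on $B$. By induction, the number of admissible permutations is at most
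\[
n\prod_{\text{merges}}C|B|^{d+1}.
\]
The sets $B$ of two different merges are disjoint or nested, and in the nested case one is at least twice as large as the other. Those with $2^l\le|B|<2^{l+1}$ are therefore disjoint, and there are at most $n2^{-l}$ of them. Hence
\[
\sum_{\text{merges}}\log_2|B|\le n\sum_{l\ge0}(l+1)2^{-l}=4n .
\]
Since there are $n-1$ merges, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:density}
For $a,\eps\in(0,1/2]$ and $N\ge1$, there is a random $\Phi\in\cD_\eps$ with the following property. Let $P$ be any probability measure, and let $X_1,X_2,\dots$ be i.i.d.\ with law $P$ and independent of $\Phi$. Then the law of $\Phi X^n$, restricted to tuples of distinct points, has a Lebesgue density $f_n$ with
\begin{equation}\label{eq:density}
\log\frac{f_n(y)}{\prod_ip_0(y_i)}\le(1+a)S_N(y)+\log\frac{N^n}{n!}+Cn .
\end{equation}
\end{lemma}

\begin{proof}
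Fix a smooth $\varphi:\R^d\to[0,1]$ that equals one on $[0,1]^d$ and is supported in $(-1,2)^d$. Let $h_j=2^{-j}N^{-1/d}$, and let $\xi_{j,z}$ be independent and uniform on $[0,1]^d$. Define
\[
\Phi(x):=x+\kappa\sum_{j\ge0}2^{-aj}h_j\sum_{z\in\mathbb Z^d}\xi_{j,z}\,\varphi(x/h_j-z).
\]
At each point and each level $j$, at most $3^d$ bumps are nonzero. The contribution of level $j$ and its gradient are thus bounded by $C\kappa2^{-aj}$. So $\Phi\in\cD_\eps$ for some $\kappa>0$ that depends only on $d$, $a$ and $\eps$.

\emph{Step 1: a fixed tuple.} Let $x$ have distinct points. Put $r_1=\infty$ and $r_i=\min_{l<i}|x_i-x_l|$. Let $j_i$ be the least $j\ge0$ with $2\sqrt d\,h_j\le r_i$, and let $z_i=\lfloor x_i/h_{j_i}\rfloor$, coordinatewise. By the minimality of $j_i$,
\begin{equation}\label{eq:ji}
2^{j_id}\le(4\sqrt d)^d\max\{1,\,1/(Nr_i^d)\}.
\end{equation}
The bump with index $(j_i,z_i)$ equals one at $x_i$ and vanishes at $x_1,\dots,x_{i-1}$. In particular, these $n$ indices are distinct.

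Condition on the coefficients of all other bumps. Then $\Phi x$ is an affine function of $(\xi_{j_i,z_i})_{i\le n}$. Its matrix is block triangular, with diagonal blocks $\kappa2^{-aj_i}h_{j_i}\mathrm{Id}$. Hence $\Phi x$ has a density bounded by
\[
\prod_{i=1}^n\kappa^{-d}N\,2^{(1+a)j_id}\le(CN)^n e^{(1+a)H_N(x)} .
\]
The inequality uses \eqref{eq:ji} and the fact that joining each point to a nearest predecessor gives a tree. The density vanishes outside $\{y:x\approx y\}$, and on that set $H_N(x)\le H_N(y)+nd\log2$.

\emph{Step 2: averaging over the tuple.} The points of $\Phi X^n$ are distinct exactly when those of $X^n$ are. By Step~1 and Fubini's theorem, $f_n$ exists and can be chosen so that
\[
f_n(y)\le(CN)^ne^{(1+a)H_N(y)}\,\PP\{X^n\approx y\}.
\]
By exchangeability and Lemma~\ref{lem:count},
\[
\PP\{X^n\approx y\}=\frac1{n!}\,\E\,\#\{\sigma:(X_{\sigma(1)},\dots,X_{\sigma(n)})\approx y\}\le\frac{C^n}{n!}.
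\]
Dividing by $\prod_ip_0(y_i)$ and using $U\ge0$ gives \eqref{eq:density}.
\end{proof}

The factor $1/n!$ is essential. It cancels $N^n$, through the elementary bound
\begin{equation}\label{eq:fact}
\log(N^n/n!)\le aN+n\log(1/a).
\end{equation}

\section{QCD with the SF Likelihood}
\label{sec:qcd}

The observations $Y_1,Y_2,\dots$ are independent. They have law $P_0$ before an unknown time $\nu$, and law $P$ from time $\nu$ on. Let $\E_\nu^P$ be the corresponding expectation, and let $\PP_\infty$ and $\E_\infty$ refer to the case of no change. A test is a stopping time $\tau$ for the filtration $\mathcal F_n=\sigma(Y_1,\dots,Y_n)$. We keep the letter $X$ for an i.i.d.\ sequence with law $P$. We abbreviate
\[
A:=|\log\alpha|,\qquad I:=D(P\|P_0),
\]
with $I=\infty$ when $P$ has no density. The symbols $o(\cdot)$ and $\sim$ refer to $\alpha\to0$ or $b\to\infty$.

\subsection{Classical Results and the Local Minimax Delay}

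Lorden's delay and the class of tests with false alarm rate at most $\alpha$ are
\[
\WADD^P(\tau):=\sup_{\nu\ge1}\operatorname*{ess\,sup}\E^P_\nu\big[(\tau-\nu+1)^+\mid\mathcal F_{\nu-1}\big],\qquad
\cC_\alpha:=\{\tau:\E_\infty\tau\ge1/\alpha\}.
\]
For $0<I<\infty$, Lorden \cite{lorden} proved that
\begin{equation}\label{eq:lorden}
\inf_{\tau\in\cC_\alpha}\WADD^P(\tau)\sim A/I ,
\end{equation}
and that Page's CuSum test \cite{page} attains this rate.

If $P$ is carried by a $P_0$-null set, the infimum in \eqref{eq:lorden} equals one, because a test can wait for a visit to that set. Such a test needs to know the set with infinite precision. We therefore give the competing test $P$ only up to a small deformation, and define the \emph{local minimax delay}
\begin{equation}\label{eq:lmd}
\LMD_\eps(P,\alpha):=\inf_{\tau\in\cC_\alpha}\ \sup_{\Phi\in\cD_\eps}\WADD^{\Phi P}(\tau).
\end{equation}
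The test in \eqref{eq:lmd} may depend on $P$, $\eps$ and $\alpha$.

We will compare \eqref{eq:lmd} with a passage time of the tree statistic. For $b\ge1$, let
\begin{equation}\label{eq:T}
T(b):=\inf\{n\ge1:S_b(X^n)\ge b\},\qquad t_P(b):=\E\,T(b).
\end{equation}
Both are nondecreasing in $b$. For every integer $L\ge1$,
\begin{equation}\label{eq:restart}
t_P(b)\le\frac{\E[T(b)\wedge L]}{\PP\{T(b)\le L\}} .
\end{equation}
Indeed, the right side is the mean passage time when all past points are discarded after every $L$ steps, and discarding points cannot increase $S_b$.

\subsection{The SF-CuSum Test}

Choose integer window sizes $m_\alpha\ge2$ with
\begin{equation}\label{eq:window}
m_\alpha/A\to\infty,\qquad\log m_\alpha=o(A).
\end{equation}
Let $\Theta_\alpha$ be the set of pairs $(N,a)$ such that $N$ and $1/a$ belong to $\{2,4,8,\dots\}\cap[2,m_\alpha]$. The SF-CuSum test is
\[
\widehat\tau_\alpha:=\inf\Big\{n:\max_{1\le\ell\le n\wedge m_\alpha}\ \max_{(N,a)\in\Theta_\alpha}\Lambda_{N,a}(Y_{n-\ell+1},\dots,Y_n)\ge b_\alpha\Big\},
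\]
with threshold $b_\alpha:=A+\log(2m_\alpha^3)\sim A$. It uses no information about $P$.

Lemma~\ref{lem:fa} controls its false alarms. Lemmas~\ref{lem:upper} and~\ref{lem:lower} give matching bounds on the delay, both uniform in $P$. Lemma~\ref{lem:sublinear} shows that these bounds cover every $P$ with infinite divergence. Theorem~\ref{thm:main} collects the results.

\begin{lemma}\label{lem:fa}
$\widehat\tau_\alpha\in\cC_\alpha$ for every $\alpha\in(0,1)$.
\end{lemma}

\begin{proof}
At most $m_\alpha^3$ statistics are examined at each time. By Lemma~\ref{lem:int} and Markov's inequality, each reaches $b_\alpha$ with $\PP_\infty$-probability at most $e^{-b_\alpha}$. So $\PP_\infty\{\widehat\tau_\alpha\le n\}\le n\alpha/2$, and
\[
\E_\infty\widehat\tau_\alpha\ge\sum_{n\ge0}(1-n\alpha/2)^+\ge\int_0^{2/\alpha}(1-u\alpha/2)\,du=1/\alpha .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:upper}
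For $\delta\in(0,1)$ there is $\eta>0$ such that the following holds for all small $\alpha$. With $b=(1+\delta)A$ and $L=\lfloor\eta A\rfloor$, every $P$ satisfies
\[
\sup_{\Phi\in\cD_{1/2}}\WADD^{\Phi P}(\widehat\tau_\alpha)\le\frac{\E[T(b)\wedge L]}{\PP\{T(b)\le L\}} .
\]
\end{lemma}

\begin{proof}
Choose $a=2^{-l}$ with $(1-a)^2(1+\delta)\ge1+\delta/2$, and let $N$ be the power of two in $[b,2b)$. For $\eta\le1$ and small $\alpha$, we have $(N,a)\in\Theta_\alpha$ and $L\le N\le m_\alpha$. Suppose that $n\le L$ and $S_b(X^n)\ge b$. By Lemma~\ref{lem:tree}, \eqref{eq:def} and \eqref{eq:scale},
\[
\Lambda_{N,a}(\Phi X^n)\ge(1-a)^2b-Cn\ge(1+\delta/2-C\eta)A .
\]
This is at least $b_\alpha$ if $C\eta\le\delta/4$ and $\alpha$ is small.

Represent the post-change observations as $\Phi(X_1),\Phi(X_2),\dots$, and split them into consecutive blocks of length $L$. The test has stopped by the first time that $S_b$, computed from the $X_i$ of the current block, reaches $b$. That time is independent of $\mathcal F_{\nu-1}$, and its mean is the stated ratio.
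\end{proof}

\begin{lemma}\label{lem:lower}
For $\delta\in(0,1)$ and $\eps\in(0,1/2]$ there is $\eta>0$ such that the following holds for all small $\alpha$. With $b=(1-\delta)A$ and $L=\lfloor\eta A\rfloor$, every $P$ satisfies
\[
\LMD_\eps(P,\alpha)\ge\E[T(b)\wedge L]-L^2\alpha^{\delta/2}.
\]
\end{lemma}

\begin{proof}
Let $\tau\in\cC_\alpha$ and $1\le L<1/\alpha$. As in \cite{lai}, there is a $\nu$ with $\PP_\infty\{\tau\ge\nu\}>0$ and
\[
\PP_\infty\{\tau<\nu+L\mid\tau\ge\nu\}\le L\alpha .
\]
Otherwise $\PP_\infty\{\tau>jL\}<(1-L\alpha)^j$ for all $j\ge1$, which gives $\E_\infty\tau<1/\alpha$.

Draw $\Phi$ as in Lemma~\ref{lem:density}. Let the observations before time $\nu$ have law $P_0$, and let the later ones be $\Phi(X_1),\Phi(X_2),\dots$. Denote by $\Q$ the joint law conditioned on $\{\tau\ge\nu\}$. This event involves only pre-change data, so the conditioning does not affect $\Phi$ or the $X_i$. Put $\Delta=\tau-\nu+1$. Then
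\begin{equation}\label{eq:cond}
\E_\Q[\Delta\mid\Phi]\le\WADD^{\Phi P}(\tau).
\end{equation}
Let $\lambda_n$ be the left side of \eqref{eq:density} at $y=\Phi X^n$, with $\lambda_n=\infty$ if two points coincide. A change of measure gives
$\Q\{\Delta=n,\lambda_n\le z\}\le e^z\,\PP_\infty\{\Delta=n\mid\tau\ge\nu\}$. Summing over $n\le L$,
\begin{equation}\label{eq:cm}
\Q\{\Delta\le L,\ \lambda_\Delta\le z\}\le L\alpha e^z\qquad\text{for all real }z .
\end{equation}

Now take $N=b$ and $L=\lfloor\eta A\rfloor$. If $n<T(b)\wedge L$, then $S_b(X^n)<b$, so the points are distinct. By \eqref{eq:density}, \eqref{eq:def} and \eqref{eq:fact},
\[
\lambda_n\le\big((1+a)^2+a\big)b+C\eta A .
\]
Choose first $a$ and then $\eta$ so small that the right side is at most $z:=(1-\delta/2)A$. Then \eqref{eq:cm} gives $\Q\{\Delta<T(b)\wedge L\}\le L\alpha^{\delta/2}$. Hence $\E_\Q\Delta\ge\E[T(b)\wedge L]-L^2\alpha^{\delta/2}$, and \eqref{eq:cond} completes the proof.
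\end{proof}

\begin{lemma}\label{lem:sublinear}
If $I=\infty$, then $t_P(b)=o(b)$.
\end{lemma}

\begin{proof}
Fix $\eta>0$ and let $n=\lceil\eta b\rceil$. It suffices to show that $S_b(X^n)/n\to\infty$ in probability, because \eqref{eq:restart} with $L=n$ then gives $\limsup t_P(b)/b\le\eta$. If $\E U(X_1)=\infty$, this follows from the law of large numbers. Assume that $\E U(X_1)<\infty$.

Partition $\R^d$ into cubes $Q$ of side $h\le d^{-1/2}$. Let $P_h$ spread the mass $\pi_Q=P(Q)$ uniformly over each cube. By \eqref{eq:U},
\[
D(P_h\|P_0)\le\sum_Q\pi_Q\log^+(\pi_Q/h^d)+2\,\E U(X_1)+C .
\]
As $h\to0$, $P_h\to P$ weakly, so the left side tends to infinity by lower semicontinuity. Given $R$, we can therefore fix $h$ and a finite family of cubes of positive mass with $\sum\pi_Q\log(\pi_Q/h^d)\ge R$.

Among any $j\ge2$ points of a cube, some pair satisfies $|x-x'|^d\le c_dh^d/j$, where $c_d$ depends only on $d$. Join such a pair, discard one of its points, and repeat. If $Q$ contains $n_Q\ge1$ sample points, this builds a tree on them whose contribution to $H_b$ is at least
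\[
\log n_Q!-(n_Q-1)\log(c_d\,b\,h^d).
\]
Divided by $n$, this converges almost surely to $\pi_Q\log\big(\eta\pi_Q/(e\,c_dh^d)\big)$. Summing over the family gives $\liminf H_b(X^n)/n\ge R-|\log(\eta/(e\,c_d))|$. Since $R$ is arbitrary, the claim follows.
\end{proof}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:ass} and \eqref{eq:window}. Then $\widehat\tau_\alpha\in\cC_\alpha$, and the following hold for every Borel probability measure $P\ne P_0$ on $\R^d$.
\begin{enumerate}
\item[(a)] If $I<\infty$, then $\WADD^P(\widehat\tau_\alpha)\sim A/I$.
\item[(b)] If $I=\infty$, then for all $\eps\in(0,1/2]$ and $\delta\in(0,1)$,
\begin{align*}
(1-o(1))\,t_P\big((1-\delta)A\big)&\le\LMD_\eps(P,\alpha)\\
&\le\sup_{\Phi\in\cD_\eps}\WADD^{\Phi P}(\widehat\tau_\alpha)\le(1+o(1))\,t_P\big((1+\delta)A\big).
\end{align*}
The same bounds hold when $P$ varies with $\alpha$, whatever its divergence, provided that $t_P(2A)=o(A)$.
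\item[(c)] For every $\delta>0$ and all sufficiently small $\eps>0$,
\begin{equation}\label{eq:opt}
\sup_{\Phi\in\cD_\eps}\WADD^{\Phi P}(\widehat\tau_\alpha)\le(1+o(1))\,\LMD_\eps(P,\alpha^{1+\delta}).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
The false alarm constraint is Lemma~\ref{lem:fa}.

Let $I<\infty$ and $\delta'\in(0,I)$. Take $N$, $a$ and $\eps$ from Lemma~\ref{lem:finite}, applied with $\delta'$, and put $n=\lceil b_\alpha/(I-\delta')\rceil$. For small $\alpha$ we have $n\le m_\alpha$ and $(N,a)\in\Theta_\alpha$. Disjoint blocks of $n$ post-change observations reach the threshold independently, each with probability $1-o(1)$. Hence
\[
\sup_{\Phi\in\cD_\eps}\WADD^{\Phi P}(\widehat\tau_\alpha)\le(1+o(1))\frac{A}{I-\delta'} .
\]
The identity belongs to $\cD_\eps$. So this bound and \eqref{eq:lorden} give (a), and they give (c) when $I/(I-\delta')\le1+\delta$.

If $I=\infty$, then $t_P(2A)=o(A)$ by Lemma~\ref{lem:sublinear}. Under this condition, Markov's inequality gives $\PP\{T(b)\le L\}\to1$ in both Lemma~\ref{lem:upper} and Lemma~\ref{lem:lower}. The upper bound in (b) is then immediate. The lower bound follows from Lemma~\ref{lem:lower} and \eqref{eq:restart}, since $t_P\ge1$ and $L^2\alpha^{\delta/2}\to0$. For (c), choose $\delta'$ with $1+\delta'\le(1-\delta')(1+\delta)$, and apply (b) with $\delta'$ at the two levels $\alpha$ and $\alpha^{1+\delta}$.
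\end{proof}

\begin{remark}
Inequality \eqref{eq:opt} is our meaning of first-order local minimaxity. At a given delay, knowing $P$ up to a small deformation does not increase the logarithm of the mean time to false alarm, to first order. This form is used because $t_P$ can be irregular for a general $P$. If $t_P$ is regularly varying, letting $\delta\to0$ in (b) gives
\begin{equation}\label{eq:equiv}
\LMD_\eps(P,\alpha)\sim\sup_{\Phi\in\cD_\eps}\WADD^{\Phi P}(\widehat\tau_\alpha)\sim t_P(A)\qquad\text{for every }\eps\in(0,1/2].
\end{equation}
\end{remark}

\section{Explicit Delays}
\label{sec:explicit}

In this section, the \emph{optimal delay} means the common asymptotic value in \eqref{eq:equiv}.

\subsection{Loss of Dimension and Heavy Tails}

Let $\rho_n$ be the distance from $X_1$ to the nearest of $X_2,\dots,X_n$. In a rooted forest, the edge from a point to its parent is at least as long as the distance to its nearest neighbor. Joining each point to a nearest predecessor gives a tree. Therefore
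\begin{equation}\label{eq:nn}
\sum_{i=2}^n\log^+\frac1{b\min_{j<i}|X_i-X_j|^d}\ \le\ H_b(X^n)\ \le\ \sum_{i=1}^n\log^+\frac1{b\min_{j\le n,\,j\ne i}|X_i-X_j|^d}.
\end{equation}

\begin{lemma}\label{lem:nn}
Allow $P$ to depend on $b$. Suppose that, for fixed $c_1,k_0>0$,
\begin{equation}\label{eq:frost}
\E U(X_1)\le c_1,\qquad P(\Ball(x,r))\le c_1r^{k_0}\quad\text{for all }x,r .
\end{equation}
Suppose also that there is a fixed bounded function $\zeta$ such that
\[
\frac{\log(1/\rho_n)}{\log b}-\zeta(X_1)\to0\quad\text{in probability whenever }\log n\sim\log b,
\]
and that $J:=\E(d\,\zeta(X_1)-1)^+$ is a positive constant. Then $S_b(X^n)/b\to cJ$ in probability when $n\sim cb/\log b$ with $c>0$, and $t_P(b)\sim b/(J\log b)$.
\end{lemma}

\begin{proof}
For $n\le b$, \eqref{eq:frost} gives $\PP\{\rho_n<b^{-u}\}\le c_1b^{1-k_0u}$. This provides uniform integrability, so
\[
\E\left|\frac{\log^+(1/(b\rho_n^d))}{\log b}-(d\,\zeta(X_1)-1)^+\right|\to0
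\]
uniformly over $b/\log^3b\le n\le b$. Now let $n\sim cb/\log b$. Apply this to each term on the right of \eqref{eq:nn}, and to the terms with $i\ge b/\log^3b$ on the left. The law of large numbers for bounded variables then gives $H_b(X^n)/(n\log b)\to J$ in probability. The sum of the $U(X_i)$ has mean $o(b)$, which proves the first claim. Thus $\PP\{T(b)\le n\}$ tends to one if $cJ>1$ and to zero if $cJ<1$. Together with \eqref{eq:restart}, this proves the second claim.
\end{proof}

\begin{corollary}[Dimension law]\label{cor:dim}
Let $P$ satisfy \eqref{eq:frost}. Suppose that the local dimension $k(x)=\lim_{r\to0}\log P(\Ball(x,r))/\log r$ exists $P$-almost everywhere, and that
\[
J:=\int\Big(\frac d{k(x)}-1\Big)^+P(dx)>0 .
\]
Then the optimal delay is $\dfrac{|\log\alpha|}{J\log|\log\alpha|}$.
\end{corollary}

\begin{proof}
By \eqref{eq:frost}, $k(x)\ge k_0$. For $u>0$ and $\log n\sim\log b$,
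\[
\PP\{\rho_n>b^{-u}\mid X_1=x\}=\big(1-b^{-uk(x)+o(1)}\big)^{n-1}.
\]
This tends to zero if $u<1/k(x)$ and to one if $u>1/k(x)$. Apply Lemma~\ref{lem:nn} with $\zeta=1/k$, and then Theorem~\ref{thm:main}(b).
\end{proof}

The role of the KL divergence thus passes to the \emph{harmonic} mean of the local dimension. For example, suppose that a fraction $\pi>0$ of the observations has a bounded density on a compact $k$-dimensional $C^1$ submanifold, with $1\le k<d$, and that the rest still follow $P_0$. Then $J=\pi(d-k)/k$. For the middle-thirds Cantor measure on the line, $J=\log_23-1$.

Exact singularity is not needed for this behavior, as the next result shows.

\begin{corollary}[Noisy collapse]
Let $1\le k<d$ and $s>0$. Let $P$ be uniform on $[0,1]^k\times[0,\sigma]^{d-k}$ with $\sigma=A^{-s}$. Then the optimal delay is $\max\{1,ks\}\,A/I$.
\end{corollary}

\begin{proof}
For $x$ in the support and $r\le1$, $P(\Ball(x,r))$ is within constant factors of $r^k\min\{1,r/\sigma\}^{d-k}$. So \eqref{eq:frost} holds uniformly with $k_0=k$. For $b$ proportional to $A$, the calculation in the previous proof shows that Lemma~\ref{lem:nn} applies with the constant $\zeta$ that solves $k\zeta+(d-k)(\zeta-s)^+=1$. This gives $J=(d-k)\min\{s,1/k\}$. Since $I=(d-k)s\log A+O(1)$, Theorem~\ref{thm:main}(b) yields the claim.
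\end{proof}

The classical formula $A/I$ is therefore attainable down to noise levels of about $A^{-1/k}$. Below that level, it understates the optimal delay by the factor $ks$.

\begin{corollary}[Gaussian to Cauchy]
Let $P_0$ be standard normal and $P$ standard Cauchy on $\R$. Then the optimal delay is $\sqrt{2|\log\alpha|}$.
\end{corollary}

\begin{proof}
Here $U(x)=x^2/2$ and $\PP\{U(X_1)>b\}\sim2/(\pi\sqrt{2b})$. Let $T_U(b)$ be the first time that $\sum_iU(X_i)$ reaches $b$. For a tail that varies regularly with index $-\theta\in(-1,0)$, the renewal function is asymptotic to $\sin(\pi\theta)/(\pi\theta)$ divided by the tail \cite[Sec.~XIV.3]{feller}. Hence $t_P(b)\le\E T_U(b)\sim\sqrt{2b}$.

For the reverse bound, let $n=\lfloor b^{2/3}\rfloor$ and $\delta\in(0,1)$. The density of $P$ is bounded, so $\PP\{b\rho_n<e^{-u}\}\le Ce^{-u}$, and \eqref{eq:nn} gives $\E H_b(X^n)\le Cn$. On $\{H_b(X^n)\le\delta b\}$ we have $T(b)\ge T_U((1-\delta)b)\wedge n$. By Markov's inequality,
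\[
t_P(b)\ge\E[T_U((1-\delta)b)\wedge n]-Cn^2/(\delta b).
\]
Inequality \eqref{eq:restart} also holds for $T_U$, so the right side is asymptotic to $\sqrt{2(1-\delta)b}$. Let $\delta\to0$.
\end{proof}

\subsection{The Benchmark Is Critical}

For $\beta\in(1,2)$, let $\cD^\beta_\eps$ consist of those $\Phi\in\cD_\eps$ with $\|\nabla\Phi(x)-\nabla\Phi(y)\|\le\eps|x-y|^{\beta-1}$ for all $x,y$. Define $\LMD^\beta_\eps$ as in \eqref{eq:lmd}, using this smaller class. For this benchmark, \eqref{eq:opt} fails for every test.

\begin{theorem}\label{thm:sharp}
For each $\beta\in(1,2)$ there is $c>1$ with the following property. For every family of tests $\tau_\alpha\in\cC_\alpha$, there is a fixed probability measure $P$ such that, for all $\eps\in(0,1/2]$,
\[
\limsup_{\alpha\to0}\frac{\WADD^P(\tau_\alpha)}{\LMD^\beta_\eps(P,\alpha^{c})}\ge c .
\]
\end{theorem}

\begin{proof}
Choose $k\in(d/\beta,d)$. Let $P_*$ be a product of Cantor measures with compact support $E$, such that $P_*(\Ball(x,r))$ is within constant factors of $r^k$ for $x\in E$ and $r\le1$. Constants in this proof may depend on $P_*$ and $\beta$. Put
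\[
J=\frac{d-k}{k},\qquad J'=\frac{\beta(d-k)}{d}>J,\qquad c=(J'/J)^{1/3}.
\]

\emph{Step 1: a fast informed test.} Let $P=\Psi P_*$ with $\Psi\in\cD_{1/2}$. On a cube containing $\Psi(E)$, the class $\cD^\beta_{1/2}$ contains an $r$-net in the supremum norm with at most $\exp(Cr^{-d/\beta})$ elements \cite{kt}. For each $\Phi$ in the net, the closed $r$-neighborhood of $\Phi(\Psi(E))$ has $P_0$-mass at most $Cr^{d-k}$. Stop as soon as the last $n$ observations all lie in the same such neighborhood.

This test has delay at most $n$ under every $\Phi P$ with $\Phi\in\cD^\beta_{1/2}$. Its false alarm probability at each time is at most $\exp(Cr^{-d/\beta})(Cr^{d-k})^n$. Take $r^{-d/\beta}=A/\log A$, and take the least $n$ that makes this probability at most $\alpha^c/2$. As in Lemma~\ref{lem:fa}, the test belongs to $\cC_{\alpha^c}$. Hence
\begin{equation}\label{eq:oracle}
\LMD^\beta_\eps(P,\alpha^c)\le(1+o(1))\frac{cA}{J'\log A}.
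\end{equation}

\emph{Step 2: a fixed hard distribution.} Draw $\Psi$ from Lemma~\ref{lem:density} with $N=1$ and $\eps=1/2$, so that its law does not depend on $\alpha$. Let the $X_i$ have law $P_*$, and put $L=\lfloor A/(cJ\log A)\rfloor$. Define $\Q$, $\Delta$ and $\lambda_n$ for $\tau_\alpha$ as in the proof of Lemma~\ref{lem:lower}. By \eqref{eq:scale}, $S_1(X^n)\le S_A(X^n)+n\log A$. Combining this with \eqref{eq:density}, \eqref{eq:def}, and \eqref{eq:fact} for $N=A$, we get
\[
\max_{n\le L}\lambda_n\le(1+a)^2S_A(X^L)+3aL\log A+aA+CL .
\]
By Lemma~\ref{lem:nn}, $S_A(X^L)/A\to1/c<1$ in probability. So, for a small fixed $a$, there is $c'<1$ such that the right side is at most $c'A$ with probability tending to one. Then \eqref{eq:cm} gives $\Q\{\Delta\le L\}\to0$.

It follows that $\Q\{\Delta\le L\mid\Psi\}\to0$ almost surely along some sequence $\alpha\to0$. Fix such a $\Psi$, and let $P=\Psi P_*$. By \eqref{eq:cond}, $\WADD^P(\tau_\alpha)\ge(1-o(1))L$ along this sequence. Dividing by \eqref{eq:oracle} gives a ratio of at least $J'/(c^2J)-o(1)=c-o(1)$.
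\end{proof}

\section{Conclusion}
\label{sec:concl}

Deleting the cycles from the LOO kernel likelihood gives a CuSum test that meets the false alarm constraint and is first-order locally minimax at every post-change distribution on $\R^d$. For finite divergence it attains Lorden's bound. For infinite divergence, the optimal delay is set by the minimum spanning tree of the post-change sample. On the H\"older scale, no stronger benchmark than that of $C^1$ deformations can be met by a single test.

The results assume a known pre-change density satisfying \eqref{eq:ass}, and a fixed dimension $d$. They are asymptotic, and convergence in the dimension law is slow, since the neglected terms are compared with $\log|\log\alpha|$. Growing dimension and an unknown or singular pre-change distribution are not treated here.

\end{document}
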